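# Edge-disjoint dense communities: optimal approximation exponents under the planted dense subgraph conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract** Galbrun, Gionis and Tatti model overlapping communities as $k$ edge-disjoint subgraphs of maximum total average degree. They ask what approximation guarantee is possible for graphs without labels. For graphs with $n$ vertices and $m$ edges, and every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm with ratio $O(\min\{n^{3-2\sqrt2},m^{1/8}\}\,n^{\varepsilon})$. Assuming the planted dense subgraph conjecture, neither exponent can be lowered.

More generally, we obtain an explicit exponent for instances with $m\le n^\mu$ and $k\le n^\xi$. Under the same conjecture it is optimal whenever $\xi\ge\min\{\mu/2,2/3\}$. In particular, when $k$ is unrestricted it is optimal for every $\mu\in[1,2]$. Our algorithm also improves on the known exponent $3-2\sqrt2$ for the smallest $m$-edge subgraph problem when $\mu<\sqrt2$.

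## 1 Introduction

A person in a social network usually belongs to several communities, whereas a single tie can often be attributed to one of them. Galbrun et al (2014) turned this view into an optimization problem: choose $k$ subgraphs that may share vertices but not edges, and maximize the sum of their average degrees. They obtained a constant-factor approximation when vertex labels leave only polynomially many candidate communities. For the underlying problem without labels, called CoDe, they proposed a heuristic and left the existence of a guarantee open.

One densest subgraph can be found in polynomial time, but taking it may be a poor first step. Consider the complete graph on the $n$ points of a projective plane, with $k=n$. The densest subgraph uses up all edges and scores $n-1$. The lines of the plane score about $n^{3/2}$. A good algorithm must therefore find communities that are small as well as dense.

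Finding one small dense subgraph is believed to be hard. This does not immediately make CoDe hard, since an approximate solution can afford to miss any single community.

We determine how well CoDe can be approximated, up to a factor $n^\varepsilon$ and assuming the planted dense subgraph conjecture. On graphs with at most $n^\mu$ edges, with $k$ unrestricted, the optimal exponent of $n$ is

$$
\theta(\mu)=
\begin{cases}
\mu/8 & \text{for } 1\le\mu\le 4/3,\\
3-\mu-2/\mu & \text{for } 4/3\le\mu\le\sqrt2,\\
3-2\sqrt2\approx0.172 & \text{for } \sqrt2\le\mu\le2.
\end{cases}
\tag{1}
$$

We make three contributions.

- We give a deterministic combinatorial algorithm with ratio $O(n^{\theta(\mu)+\varepsilon})$, and with a smaller exponent when $k$ is small. This result is unconditional.
- We prove the matching conditional lower bound. The reduction hides an unknown planted subgraph among many decoys. It then uses an approximation algorithm repeatedly, until almost all planted subgraphs have been located.
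- We show that (1) is also the approximation exponent of the smallest $m$-edge subgraph problem, with the lower bound again conditional. For $\mu<\sqrt2$ this improves on the ratio $O(n^{3-2\sqrt2+\varepsilon})$ of Chlamtáč et al (2012).

Section 2 fixes notation, and Section 3 states the problem and the theorems. The algorithm is in Section 4 and the lower bound in Section 5. Section 6 discusses earlier work and the ideas we take from it, and Section 7 lists open questions.

## 2 Notation

The input $G=(V,E)$ is a simple undirected graph with $n\ge2$ vertices and $m$ edges. A *subgraph*, or *community*, is a pair $H=(U,F)$, where $F\subseteq E$ and every edge of $F$ has both ends in $U\subseteq V$. Its *density* is

$$d(H)=\frac{2|F|}{|U|}.$$

The empty subgraph has density $0$. We write $G[U]$ for the subgraph induced by $U$, and we put $h=\lceil\log_2 n\rceil$.

A graph is *$\rho$-sparse* if each of its subgraphs $(U,F)$ has $|F|\le\rho|U|$. We use the standard fact that a graph with at least $c>0$ edges per vertex has a nonempty subgraph of minimum degree at least $c$.

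Approximation ratios are at least $1$. An approximation algorithm must output a solution, and a randomized one must achieve its ratio with probability at least $1/2$. "With high probability" means with probability $1-o(1)$.

## 3 Problem definition

**Problem 1 (CoDe; Galbrun et al, 2014)** Given a graph $G$ and a budget $k$, find pairwise edge-disjoint subgraphs $H_1,\dots,H_k$ that maximize $\sum_i d(H_i)$.

We denote the optimum by $\mathrm{OPT}(G)$. For $\mu\in[1,2]$ and $\xi\in(0,2]$, a *$(\mu,\xi)$-instance* is an instance with $m\le n^\mu$ and $k\le n^\xi$. At most $m$ communities can contain an edge, so $\xi=2$ is no restriction.

Call a point $(x,y)$ with $x\ge0$ and $y>0$ *feasible* if

$$x+y\le1,\qquad 2x+y\le\mu,\qquad 2x\le\xi .$$

Define

$$\theta(\mu,\xi)=\max\Big\{\frac{xy}{2x+y}\;:\;(x,y)\text{ feasible}\Big\}.\tag{2}$$

**Theorem 1** *For every $\varepsilon\in(0,1]$, a deterministic algorithm running in time $n^{O(1/\varepsilon)}$ approximates CoDe on $(\mu,\xi)$-instances within $O(n^{\theta(\mu,\xi)+\varepsilon})$. The hidden constants do not depend on $\mu$ or $\xi$.*

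The lower bound rests on the random planted form of the dense-versus-random conjecture, which originates with Bhaskara et al (2010).

**Conjecture 1 (planted dense subgraph)** *Fix $0<\sigma<1/2$ and $0<\beta<\delta<1$. Put $s=n^\sigma$, $p=s^{\beta-1}$ and $q=n^{\delta-1}$, and suppose that $p>q$. No randomized polynomial-time algorithm distinguishes the following two distributions with error probability $o(1)$.*

- *Null: the random graph $G(n,q)$.*
- *Planted: each vertex joins a set $S$ independently with probability $s/n$. Pairs inside $S$ then become edges with probability $p$, and other pairs with probability $q$, independently.*

Dhawan et al (2023) prove that polynomials of degree $n^{o(1)}$ cannot separate these two distributions.

**Theorem 2** *Assume Conjecture 1. Fix $\mu\in[1,2]$, $\xi\in[\min\{\mu/2,2/3\},2]$ and $\varepsilon>0$. No randomized polynomial-time algorithm approximates CoDe on $(\mu,\xi)$-instances within $O(n^{\theta(\mu,\xi)-\varepsilon})$.*

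**Observation 1** *The value $\theta(\mu,2)$ equals $\theta(\mu)$ as given in (1). Moreover, $\xi/16\le\theta(\mu,\xi)\le\mu/8$.*

*Proof* Fix $z=2x+y$. The objective is $x(z-2x)/z\le z/8$, and the constraint $x+y\le1$ becomes $x\ge z-1$. For $\xi=2$ the best choice is therefore $x=\max\{z/4,z-1\}$. It gives $z/8$ for $z\le4/3$, and $3-z-2/z$ otherwise. This function of $z$ increases up to $z=\sqrt2$ and then decreases. Maximizing over $z\le\mu$ gives (1). Finally, the point $(\xi/8,\xi/4)$ is feasible and has value $\xi/16$. □

The bounds in the abstract follow. After deleting isolated vertices we have $n\le2m$, and Theorem 1 with $\mu=\log_n(2m)$ and $\xi=2$ gives the stated ratio. Theorem 2 with $\mu=2$ shows that $3-2\sqrt2$ cannot be lowered. With $\mu=1$ it shows the same for $1/8$.

## 4 Algorithms

We first describe a pruning step. We use it to find one small dense community, and then assemble $k$ communities.

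### 4.1 Interlude: pruning

Let $\rho$ and $K$ be positive integers. A *witness* is a subgraph with at most $4\rho K$ vertices, at most $\rho^2K$ edges, and density at least $\rho/2$.

Let $J$ be a graph on $V$ and let $X\subseteq V$. An *arc out of $X$* is an ordered pair $(u,w)$ with $u\in X$ and $uw\in E(J)$. Its *tail* is $u$ and its *head* is $w$.

**Lemma 1** *A polynomial-time procedure $\mathsf{Prune}(J,X)$ either returns a witness in $J$, or marks each arc out of $X$ as kept or discarded so that*

*(i) every vertex is the tail of at most $\rho$ discarded arcs;*

*(ii) every vertex is the head of at most $\max\{\rho,|X|/K\}$ kept arcs.*

*Proof* Divide $X$ into $\lceil|X|/(2\rho K)\rceil$ blocks of size at most $2\rho K$. For each block $Y$, view the arcs out of $Y$ as a bipartite graph, with $Y$ on the left and a disjoint copy of $V$ on the right. Repeatedly remove a vertex of current degree at most $\rho$. Discard its current arcs if it is on the left, and keep them if it is on the right.

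Suppose that this empties all the bipartite graphs. Then (i) holds, and each head has at most $\rho$ kept arcs per block. If there is more than one block, there are at most $|X|/(\rho K)$ of them. This gives (ii).

Otherwise some bipartite graph of minimum degree greater than $\rho$ remains, with left side $Y'\neq\emptyset$. If its right side is larger than $Y'$, retain only $|Y'|$ of the right vertices. In either case we have at least $\rho|Y'|$ arcs on at most $2|Y'|$ vertices.

An edge of $J$ accounts for at most two arcs. We thus obtain a subgraph of density at least $\rho/2$ on a set $U$ of at most $4\rho K$ vertices. Retaining $\lceil\rho|U|/4\rceil\le\rho^2K$ of its edges gives a witness. □

A graph with few edges may still have large degrees. The next lemma bounds the *product* of the degrees at the two ends of an edge, which is all that we will need. For $0\le a<h$, let $V_a$ be the set of vertices whose degree in $J$ lies in $[2^a,2^{a+1})$.

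**Lemma 2** *A polynomial-time procedure $\mathsf{Split}(J)$ either returns a witness, or partitions the edges of $J$ into a $\rho$-sparse graph $J_0$ and graphs $J_{ab}$, $0\le a\le b<h$. Every edge of $J_{ab}$ joins $V_a$ to $V_b$.*

*For a given $J_{ab}$, let $D_a$ and $D_b$ be its largest degrees in $V_a$ and $V_b$, respectively. If $J_{ab}$ is not $\rho$-sparse, then*

$$D_a,D_b\le n/K\qquad\text{and}\qquad D_aD_b\le4|E(J)|/K.$$

*Proof* Run $\mathsf{Prune}(J,V_a)$ for every $a$, and suppose that no witness is found. Put an edge in $J_0$ if either of its arcs was discarded. By (i), $J_0$ is $\rho$-sparse. Distribute the other edges according to the classes of their ends.

If $D_a\le\rho$ or $D_b\le\rho$, then every edge of $J_{ab}$ has an end of degree at most $\rho$, so $J_{ab}$ is $\rho$-sparse. Otherwise (ii) gives $D_a\le|V_b|/K$ and $D_b\le|V_a|/K$. The product bound follows from $D_b<2^{b+1}$ and $2^b|V_b|\le2|E(J)|$. □

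### 4.2 Finding one small dense community

Fix a $(\mu,\xi)$-instance and write $\theta=\theta(\mu,\xi)$. Let $g$ be an integer with $16n^{\theta+\varepsilon}\le g\le32n^{\theta+\varepsilon}$, and put $\alpha=24gh^2$. Given a target density $\lambda\ge6gh^2$, set

$$\rho=\Big\lfloor\frac{\lambda}{6gh^2}\Big\rfloor,\qquad\text{so that}\qquad \frac\rho2\ge\frac\lambda\alpha .\tag{3}$$

Call a graph *$\rho$-light* if $\deg(u)\deg(w)\le16\rho^2n^\xi$ for each of its edges $uw$. Subgraphs of $\rho$-light graphs are $\rho$-light. For $\xi=2$, every graph on $V$ is $\rho$-light.

The search changes a vertex set $X$ by *moves*. A move first runs $\mathsf{Prune}$ on $X$, and then does one of the following.

- **Expansion** by a residue $r$ modulo $\rho$. Sort the kept arcs by head and number them consecutively. Replace $X$ by the heads of the arcs whose number is congruent to $r$.
- **Restriction** to a vertex $w$. Replace $X$ by the tails of the kept arcs with head $w$.

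```
Algorithm 1: Search(J, s, λ)
  if λ > s then fail
  K ← ⌈gs/ρ⌉;  i ← 2⌈1/ε⌉
  run Split(J)
  for every piece J_ab and every v ∈ V_a do
      apply to X = {v} every sequence of at most 5i moves in J_ab
  fail
  // Whenever Split or Prune finds a witness, stop and return it.
```

**Proposition 1** *Let $\lambda\ge6gh^2$, let $J$ be a $\rho$-light subgraph of $G$, and let $2\le s\le n$. Then $\mathsf{Search}(J,s,\lambda)$ runs in time $n^{O(1/\varepsilon)}$. Any subgraph it returns has at most $\alpha s$ vertices and density at least $\lambda/\alpha$. It does not fail if $J$ has a subgraph with at most $s$ vertices and density at least $\lambda$.*

*Proof* A subgraph on at most $s$ vertices has density less than $s$, so we may assume $\lambda\le s$. Then $\rho\le s$. There are at most $2n$ choices for each move, which gives the running time. A witness has at most $4\rho K\le4gs+4\rho\le\alpha s$ vertices, and its density is at least $\lambda/\alpha$ by (3).

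Now suppose that $H\subseteq J$ has at most $s$ vertices and density at least $\lambda$, and that the search fails. We construct a sequence of moves that leads to a set with more than $n$ vertices.

*Choosing a piece.* The graph $J_0$ contains at most $\rho|V(H)|$ edges of $H$. Hence some $J_{ab}$ contains at least

$$\frac{\lambda/2-\rho}{h^2}\,|V(H)|\ge2g\rho\,|V(H)|$$

edges of $H$. This piece has a nonempty subgraph $H'$ with at most $s$ vertices and minimum degree at least $2g\rho$. In particular, the piece is not $\rho$-sparse, and $D_a,D_b\ge2g\rho$. Also $s>2g\rho$, so $K\ge g^2$.

Put $\Delta=2\sqrt{D_aD_b}/\rho$, so that $\Delta\ge4g\ge16$. Lemma 2 gives $\Delta\le2n/K$ and $\Delta^2\le16n^\mu/K$. For any edge $uw$ of $J_{ab}$ we have $D_aD_b\le4\deg_J(u)\deg_J(w)$, so lightness gives $\Delta^2\le256n^\xi$. Write

$$\Delta=16n^x,\qquad K=n^y,\qquad g=n^\gamma .$$

The three bounds on $\Delta$ show that $(x,y)$ is feasible.

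*Scheduling the moves.* We maintain a number $B$, initially $1$.

- If $B\le\rho K$, the next move is an expansion. Successive expansions multiply $B$ alternately by $2D_a/\rho$ and by $2D_b/\rho$.
- If $B>\rho K$, the next move is a restriction, and $B$ is divided by $K$.

Stop after the $i$-th expansion, and let $j$ be the number of restrictions made. Since $B\ge1$ throughout and $i$ is even,

$$K^j\le\Delta^i.\tag{4}$$

Observation 1 gives $x\le\xi/2\le8\theta$, so $\Delta\le g^8\le K^4$. Thus $j\le4i$, and the schedule has at most $5i$ moves.

*Choosing the moves.* Start from a vertex of $H'$ in $V_a$. The set $X$ lies in $V_a$ after an even number of expansions, and in $V_b$ after an odd number. We maintain $|X|\le B$ and follow the quantity $c=|X\cap V(H')|$. By Lemma 1(i), at least $(2g\rho-\rho)c\ge g\rho c$ kept arcs have both ends in $H'$.

At an expansion, Lemma 1(ii) shows that each head has at most $\rho$ kept arcs. The arcs of one residue class therefore have distinct heads. Some residue then gives a new set with at least $gc$ vertices of $H'$. If $X\subseteq V_a$, the new set has size at most $\lceil BD_a/\rho\rceil\le2BD_a/\rho$. The case $X\subseteq V_b$ is symmetric.

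At a restriction, some $w\in V(H')$ is the head of at least $g\rho c/s\ge(g^2/K)c$ kept arcs with tails in $H'$. Restrict to $w$. By Lemma 1(ii), the new set has size at most $\max\{\rho,B/K\}=B/K$.

At the end of the schedule, therefore, $c\ge g^i(g^2/K)^j$.

*The contradiction.* We have $g^2/K=K^{-(1-2\gamma/y)}$, with $0\le1-2\gamma/y\le1$. By (4),

$$c^{1/i}\ \ge\ g\,\Delta^{-(1-2\gamma/y)}\ \ge\ \tfrac1{16}\,n^{\gamma-x+2\gamma x/y}.$$

Since $(x,y)$ is feasible and $\gamma>\theta$,

$$\gamma-x+\frac{2\gamma x}{y}=\frac{2x+y}{y}\Big(\gamma-\frac{xy}{2x+y}\Big)\ge\gamma-\theta .$$

Hence $c^{1/i}\ge g/(16n^\theta)\ge n^\varepsilon$. This gives $c\ge n^2$, which is impossible. □

### 4.3 Finding $k$ communities

An edge contributes $2/|U|$ to a community with vertex set $U$. We therefore collect communities in order of increasing size bound. An edge taken early then earns at least a $1/\alpha$ share of what it could have earned later, and no edge has to be reassigned.

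```
Algorithm 2: Sweep(J, λ)
  for s ← 2 to n do
      while Search(J, s, λ) returns a subgraph H do
          add H to the solution and delete its edges from J
          if the solution has k communities then return it
  return the solution, padded with empty communities
```

**Lemma 3** *If $J\subseteq G$ is $\rho$-light and $\mathrm{OPT}(J)\ge2k\lambda$, then $\mathsf{Sweep}(J,\lambda)$ returns a solution of value at least $k\lambda/\alpha$.*

*Proof* If $k$ communities are collected, the claim follows from Proposition 1. Otherwise every round ends with a failed search.

Consider a community $(U,F)$ of an optimal solution, with $F\ne\emptyset$. At the end of round $s=|U|$, fewer than $\lambda|U|/2$ edges of $F$ remain. The other edges of $F$ belong to collected communities with at most $\alpha|U|$ vertices. Together they contribute at least

$$\Big(|F|-\frac{\lambda|U|}2\Big)\frac2{\alpha|U|}=\frac{d(U,F)-\lambda}{\alpha}.$$

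The optimal communities are edge-disjoint, so these contributions add up. The total is at least $(\mathrm{OPT}(J)-k\lambda)/\alpha\ge k\lambda/\alpha$. □

It remains to reduce to light graphs. This is where the bound on $k$ is used.

**Lemma 4** *Given $\rho\ge1$, we can find in polynomial time either $k$ edge-disjoint subgraphs of $G$ of density at least $\rho/2$, or a partition of $E$ into at most $4h^3$ graphs, each $\rho$-sparse or $\rho$-light.*

*Proof* We describe a recursive procedure on a graph $J$ with $m'\ge1$ edges, starting with $J=G$.

If $m'<2k\rho^2$, partition the edges by the degree classes of their ends, without pruning. Each piece satisfies $D_aD_b\le|V_b|\,2^{b+1}\le4m'\le8k\rho^2$, so it is $\rho$-light.

Otherwise set $K=\lfloor m'/(2k\rho^2)\rfloor\ge m'/(4k\rho^2)$. Run $\mathsf{Split}$ repeatedly with this $K$, deleting the edges of each witness it finds. If $k$ witnesses are found, return them. If not, the last call partitions the remaining edges. Each piece is $\rho$-sparse or satisfies $D_aD_b\le4m'/K\le16k\rho^2$, in which case it is $\rho$-light.

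At most $k\rho^2K\le m'/2$ edges were deleted. Forget the witnesses and recurse on the graph formed by these edges, if there are any. The recursion has at most $2h$ levels, each producing at most $h^2+1\le2h^2$ pieces. □

*Proof of Theorem 1* We may assume $1\le k\le m$. Our first candidate solution consists of $k$ single edges and has value $k$. Next, for each power of two $\lambda\in[6gh^2,n]$, define $\rho$ by (3) and apply Lemma 4. If it returns $k$ subgraphs, they form a candidate. Otherwise we obtain a candidate by running $\mathsf{Sweep}$ on each $\rho$-light piece separately. We output the best candidate. The running time is $n^{O(1/\varepsilon)}$.

Put $P=4h^3$, and consider the power of two $\lambda$, possibly less than $1$, with

$$\frac{\mathrm{OPT}(G)}{4Pk}<\lambda\le\frac{\mathrm{OPT}(G)}{2Pk}.$$

We claim that some candidate has value at least $k\lambda/\alpha$. If $\lambda<6gh^2$, the single edges suffice. Otherwise this $\lambda$ is tried, because $\mathrm{OPT}(G)\le kn$. If Lemma 4 returns $k$ subgraphs, they suffice by (3).

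Suppose that Lemma 4 returns a partition. Intersect the edge sets of an optimal solution with each piece, leaving the vertex sets unchanged. This gives at most $P$ solutions whose values sum to $\mathrm{OPT}(G)$. Hence some piece $J$ has $\mathrm{OPT}(J)\ge2k\lambda$. A $\rho$-sparse piece has optimum at most $2k\rho<2k\lambda$, so $J$ is $\rho$-light. Lemma 3 now proves the claim.

The ratio is therefore at most $4P\alpha=O(n^{\theta+\varepsilon}\log^5n)$. Running the algorithm with $\varepsilon/2$ absorbs the logarithms. □

## 5 Hardness of approximation

### 5.1 Hiding one community among many

Fix $1/3<\delta<1$ and $0<\beta<\delta$, and put

$$\sigma=\frac{1-\delta}{1+\delta}<\frac12 .$$

Let $s,p,q$ be as in Conjecture 1. Since $p\ge n^{-\sigma}$ and $\sigma<1-\delta$, we have $q=o(p)$. Put

$$p'=\frac{p-q}{1-q},\qquad t=sp',\qquad M=n^2q,\qquad k=\Big\lceil\frac M{st}\Big\rceil .$$

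Then $t=(1-o(1))n^{\sigma\beta}$, and

$$st\le s^{1+\delta}=1/q\le M,\qquad M\le kst\le2M.\tag{5}$$

A *random community* $(S,F)$ contains each vertex independently with probability $s/n$, and each pair inside $S$ independently with probability $p'$. Let $R\sim G(n,q)$, and let $H_i=(S_i,F_i)$, $1\le i\le k$, be random communities, all independent. The graph $R\cup H_1$ has exactly the planted distribution.

Call a vertex set $U$ *small* if $1\le|U|\le1/q$. Let $r_i(U)$ be the number of edges in a spanning forest of $H_i[U]$, that is, the largest size of a forest made of edges of $F_i$ inside $U$. Put $\tau=3h$.

**Lemma 5** *With high probability both of the following hold.*

*(i) $|E(R)|\le M$, and for every $i$ we have $|S_i|\le2s$ and $st/4\le|F_i|\le st$.*

*(ii) Every small set $U$ satisfies $|E(R[U])|+\sum_{i=1}^k r_i(U)\le\tau|U|$.*

The proof is in the appendix. Part (ii) implies that a small set cannot become dense by collecting sparse fragments of many communities.

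**Proposition 2** *Let $\eta>0$ be fixed. Suppose that a randomized polynomial-time algorithm $\mathcal A$ approximates CoDe within $tn^{-2\eta}$ on $n$-vertex graphs with at most $3M$ edges and budget $k$. Then Conjecture 1 fails for $\sigma,\beta,\delta$.*

*Proof* We will make at most $n^2$ calls to $\mathcal A$. We repeat each call $n$ times and keep the best answer, so that with high probability every call achieves the ratio. Given a graph $G$, run the following test.

1. Sample $H_2,\dots,H_k$ and form the adjacency matrix of $\Gamma=G\cup H_2\cup\dots\cup H_k$. If $\Gamma$ has more than $3M$ edges, answer "null".
2. Set $\Gamma'=\Gamma$. Run $\mathcal A$ on $\Gamma'$. If its output contains a community $(U,F)$ with $U$ small and $|F|\ge n^\eta|U|$, then record $U$, delete from $\Gamma'$ all edges inside $U$, and run $\mathcal A$ again. Continue until the output has no such community.
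3. Answer "planted" if $G[U]$ fails to be $\tau$-sparse for some recorded $U$. Otherwise answer "null".

Step 3 is a densest-subgraph computation and takes polynomial time (Goldberg, 1984). Under the null distribution $G$ is distributed as $R$, so by Lemma 5(ii) the test is correct with high probability.

Now let $G=R\cup H_1$. Assume that the conclusions of Lemma 5 hold and that all calls succeed. By (5), $\Gamma$ has at most $3M$ edges. Each recorded set $U$ removes at least $n^\eta|U|$ of them, so

$$\sum_{U\text{ recorded}}|U|\le3Mn^{-\eta}\le3kst\,n^{-\eta}.\tag{6}$$

*Few planted edges survive.* Consider the last output of $\mathcal A$. Its small communities have total density at most $2kn^\eta$. In its other communities every edge contributes at most $2q$, so their total density is at most $6qM\le6qkst\le6k$, by (5). The final graph $\Gamma'$ therefore satisfies

$$\mathrm{OPT}(\Gamma')\le8kn^\eta\cdot tn^{-2\eta}=8kt\,n^{-\eta}.$$

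Let $a_i$ be the number of edges of $F_i$ that survive in $\Gamma'$. Lemma 5(ii), applied to two-element sets, shows that an edge lies in at most $2\tau$ of the sets $F_i$. Assign each surviving edge of $\bigcup_iF_i$ to one community $H_i$ that contains it. There it contributes $2/|S_i|\ge1/s$. Hence

$$\sum_ia_i\le2\tau s\cdot\mathrm{OPT}(\Gamma')\le16\tau kst\,n^{-\eta}.\tag{7}$$

*Few communities are missed.* Call an index $i$ *missed* if $H_i[U]$ is $\tau$-sparse for every recorded $U$. The graph $H_i[U]$ has at most $2r_i(U)$ non-isolated vertices. So if $i$ is missed and $U$ is recorded, $H_i[U]$ has at most $2\tau r_i(U)$ edges.

Every edge of $F_i$ either survives or lies inside a recorded set. By Lemma 5(ii), (6) and (7),

$$\sum_{i\text{ missed}}|F_i|\le\sum_ia_i+2\tau\sum_{U\text{ recorded}}\sum_ir_i(U)\le(16\tau+6\tau^2)\,kst\,n^{-\eta}.$$

Since $|F_i|\ge st/4$, only $o(k)$ indices are missed. Our assumptions hold with high probability, so the unconditional expected number of missed indices is also $o(k)$.

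*The original community is not missed.* The recorded sets depend only on $\Gamma$ and on the coins of $\mathcal A$. The communities $H_1,\dots,H_k$ are independent and identically distributed, and permuting them does not change $\Gamma$. All indices therefore have the same probability of being missed, and this probability is $o(1)$. If index $1$ is not missed, the test answers "planted", because $H_1\subseteq G$. □

*Proof of Theorem 2* Write $\theta=\theta(\mu,\xi)$. We may assume $\varepsilon<\theta$. Suppose that some algorithm has ratio $O(N^{\theta-\varepsilon})$ on $N$-vertex $(\mu,\xi)$-instances.

We first show that the maximum in (2) is attained at a point with $y\le2x$. Let $(x,y)$ be feasible with $y>2x$, and put $z=2x+y$. Then $3z/4<x+y\le1$, so $z/2\le\min\{\mu/2,2/3\}\le\xi$. Thus $(z/4,z/2)$ is feasible, and its value $z/8$ is at least that of $(x,y)$.

Take such a maximizer, decrease $y$ slightly, and then scale both coordinates down slightly. We obtain positive rationals $x,y$ with

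$$y<2x,\qquad x+y<1,\qquad2x+y<\mu,\qquad2x<\xi,\qquad\frac{xy}{2x+y}>\theta-\frac\varepsilon2 .$$

Set $\delta=x/(x+y)$. Then $1/3<\delta<1$ and $\sigma=y/(2x+y)$. Put $N=\lceil n^{1/(x+y)}\rceil\ge n$. We have

$$M=n^{1+\delta}\le N^{2x+y},\qquad k=O\big(n^{2\delta+\sigma(\delta-\beta)}\big)=O\big(N^{2x+\delta-\beta}\big).$$

Choose a rational $\beta\in(0,\delta)$ with $\delta-\beta<\min\{\xi-2x,\varepsilon/4\}$. For large $n$ we then have $3M\le N^\mu$ and $k\le N^\xi$.

Any instance considered in Proposition 2 thus becomes a $(\mu,\xi)$-instance when we add $N-n$ isolated vertices. These vertices do not change the optimum, and they can be removed from a solution without loss. The assumed algorithm has ratio

$$O(N^{\theta-\varepsilon})=O(N^{\sigma x-\varepsilon/2})=O(n^{\sigma\delta-\varepsilon/2}).$$

On the other hand, $t\ge(1-o(1))n^{\sigma\delta-\varepsilon/4}$. So Proposition 2 applies with $\eta=\varepsilon/10$, contradicting Conjecture 1. □

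### 5.2 Two consequences

**Labeled graphs.** In the labeled problem of Galbrun et al (2014), the vertex set of a community must be selected by a predicate on labels. Use $V$ itself as the set of labels. If each vertex carries only its own label, every vertex set is selected by a disjunction. If each vertex carries all labels except its own, every vertex set is selected by a conjunction. Theorem 2 therefore holds for both predicates, with $n$ labels.

**Smallest $m$-edge subgraph.** In this problem, abbreviated SmES, we seek a smallest vertex set that induces at least a given number of edges. We call that number $f$, since $m$ already denotes the size of $E$.

**Corollary 1** *Fix $\mu\in[1,2]$ and $\varepsilon>0$. On graphs with at most $n^\mu$ edges, SmES has a deterministic polynomial-time $O(n^{\theta(\mu)+\varepsilon})$-approximation. Under Conjecture 1, it has no randomized polynomial-time $O(n^{\theta(\mu)-\varepsilon})$-approximation.*

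*Proof* Take $\xi=2$, so that all graphs are light. Try every value $s$ for the optimum, and keep the best run that does not fail. While $r>0$ edges are still needed, call $\mathsf{Search}$ with $\lambda=2r/s$, or take a single edge if $\lambda<6gh^2$. Add the vertices found to the solution, and delete the edges found from the graph.

For the correct $s$, the optimal set always induces at least $r$ remaining edges, so no step fails. A step finds $u\le\alpha s$ vertices and $e\ge ru/(\alpha s)$ edges. Thus $u\le\alpha s\min\{e,r\}/r$. Summing over the steps gives at most $\alpha s(1+\ln f)$ vertices. The logarithms are absorbed as before.

The lower bound follows the argument of Chlamtáč et al (2012). Use the parameters and padding from the proof of Theorem 2, with $\xi=2$, and put $f=\lceil st/4\rceil$. By Lemma 5 and (5), with high probability the optimum is at most $2s$ in the planted case, and at least $\min\{1/q,f/\tau\}\ge st/(4\tau)$ in the null case. A ratio of $tn^{-2\eta}<t/(8\tau)$ would distinguish the two cases. □

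## 6 Related work

**Overlapping dense subgraphs.** Galbrun et al (2014) introduced CoDe and related it to generalized maximum coverage (Cohen and Katzir, 2008). We know of no earlier published approximation guarantee or inapproximability result for CoDe itself. Other formulations limit the overlap between communities (Balalau et al, 2015), reward their diversity (Galbrun et al, 2016; Dondi et al, 2018), or maximize the number of vertices covered by dense clusters (Basu and Seshadhri, 2026). Caro and Tuza (2025) study the largest sum of maximum average degrees over decompositions of a complete graph, which is the setting of our introductory example.

**The log-density method.** Alternating neighborhood expansion with intersection is the caterpillar method of Bhaskara et al (2010). Chlamtáč et al (2012) adapted it to SmES and obtained the exponent $3-2\sqrt2$ by rounding a Sherali–Adams relaxation. The function $\delta(1-\delta)/(1+\delta)$, and the planted parameters that realize it, appear in their work. Section 4.2 builds on both papers.

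Our additions on the algorithmic side are the deterministic pruning that replaces the linear program, the bounds on degree products in terms of $m$ and $k$, and the passage from one community to $k$. Pruning is a form of minimum-degree peeling, which is standard for dense subgraphs (Charikar, 2000).

**Planted problems.** Besides the low-degree bound of Dhawan et al (2023), sum-of-squares lower bounds are known for the corresponding refutation problem (Jones et al, 2023). Chlamtáč et al (2012) use a weaker hypothesis than Conjecture 1, in which the dense instance is chosen by an adversary. We need the random version in order to sample the decoys.

Planting further copies of a hidden structure was used by Kothari et al (2023) to show that recovering many disjoint planted cliques is as hard as recovering one. In our setting the communities overlap heavily, and the algorithm is only required to be approximate. Lemma 5(ii) and the repeated calls in Proposition 2 handle these two differences.

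## 7 Conclusions and future work

We gave a combinatorial approximation algorithm for finding edge-disjoint communities of maximum total density. Under the planted dense subgraph conjecture, its exponent is optimal for every $\mu\in[1,2]$ and every $\xi\ge\min\{\mu/2,2/3\}$.

For smaller budgets our bounds do not meet. The proof of Theorem 2, applied to the feasible point $(\xi/2,\xi)$, gives the conditional lower exponent $\xi/4$. The upper exponent $\theta(\mu,\xi)$ lies between $\xi/4$ and $\xi/2$ in this range.

Our reduction uses the communities that an algorithm returns, so it does not show that estimating the optimal value is equally hard. Finally, the running time $n^{O(1/\varepsilon)}$ is too large for big networks, and it is open which exponents can be reached in nearly linear time.

## Appendix: Small sets contain few forest edges

*Proof of Lemma 5* The quantities $s$, $st$ and $M$ grow polynomially in $n$, and $k\le n^2$. By Chernoff bounds and a union bound, with high probability $|E(R)|\sim M/2$, and $|S_i|\sim s$ and $|F_i|\sim st/2$ uniformly in $i$. This proves (i).

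For (ii), fix a small set $U$ and put $u=|U|$. Every subset of a spanning forest is a forest. Hence $2^{r_i(U)}$ is at most the number of edge sets of $H_i[U]$ that form forests, including the empty set.

A given tree $T$ on $j\ge2$ vertices is contained in $H_i$ with probability

$$w(T)=(s/n)^j(p')^{j-1}=(t/n)^j/p' .$$

For vertex-disjoint trees these events are independent. Let $T$ range over all trees with at least two vertices, all in $U$. By Cayley's formula,

$$\mathbb E\,2^{r_i(U)}\le\prod_T\big(1+w(T)\big)\le\exp\Big(\frac1{p'}\sum_{j\ge2}\binom uj j^{j-2}\Big(\frac tn\Big)^j\Big).$$

We have $\binom uj j^{j-2}\le(eu)^j/j^2$. For large $n$ we also have $eut/n\le et/n^\delta\le1$, because $u\le1/q$ and $t\le n^{\delta/2}$. The exponent is therefore at most

$$\frac1{p'}\Big(\frac{eut}n\Big)^2\sum_{j\ge2}\frac1{j^2}\le\frac{5u^2st}{n^2}.$$

Similarly, $\mathbb E\,2^{|E(R[U])|}=(1+q)^{\binom u2}\le e^{qu^2}$.

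Let $Z=|E(R[U])|+\sum_ir_i(U)$. By independence, the bound $kst\le2n^2q$ from (5), and $qu\le1$,

$$\mathbb E\,2^Z\le e^{11qu^2}\le e^{11u}.$$

Markov's inequality gives $\Pr[Z>\tau u]\le e^{11u}n^{-3u}$. There are at most $n^u$ sets of size $u$, so (ii) fails with probability at most $\sum_{u\ge1}(e^{11}/n^2)^u=o(1)$. □
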